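# Sparse Projection by Sorting: A Classification for Compact Convex Neighborhoods of the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest $s$-sparse point of a box is found by scoring each coordinate of the input and keeping the $s$ best. The same is true for convex sets invariant under permutations and sign changes. This paper determines all compact convex sets in $\mathbb R^n$, with the origin in their interior, that admit such a sorting rule for a given $2\le s\le n-1$. No regularity of the scores is assumed. We show that, up to ties, every sorting rule is the rule of some box. The admissible sparse sets form three explicit families: sparse boxes, sets closed under two operations on their smallest entries, and a hybrid family with one exceptional coordinate. As an application, sorting by magnitude is exact for the unit $\ell_1$ ball with arbitrary individual bounds of size at least $1/s$. For every fixed $\varepsilon\in(0,1)$, the problem is NP-hard if bounds of size $(1-\varepsilon)/s$ are allowed.

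## 1 Introduction

Sparse models usually carry further constraints, such as bounds on individual variables or a budget on their total size. Penalty decomposition and projected gradient algorithms handle these models by projecting repeatedly onto the feasible set. This requires a choice among exponentially many supports, so it matters whether a cheap exact rule for that choice exists.

### 1.1 Problem Definition

Throughout, $C\subset\mathbb R^n$ is compact and convex, $0\in\operatorname{int}C$, and $2\le s\le n-1$. Given $x\in\mathbb R^n$, we consider

$$\min_{y\in X}\|x-y\|_2^2,\qquad X:=C\cap C_s,\qquad C_s:=\{y\mid\|y\|_0\le s\}.\tag{$P_y$}$$

The algorithm PDA-QN of [1] places the bounds and the cardinality constraint in the same subproblem. This is practical because, for any box with $l<0<u$, problem $(P_y)$ is solved by sorting certain scores [1, Lemma 3.1]. We ask which other constraints could be placed there, if one is free to invent new scores.

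### 1.2 Main Contributions

The earlier results, recalled in Subsection 2.2, are sufficient conditions. We are not aware of a previous converse. Under the assumptions above, we prove the following.

(i) *There are no new scores.* Every sorting rule agrees, up to ties, with the rule of [1] for some box (Theorem 3.1).

(ii) *There are new sets.* We give necessary and sufficient conditions on $X$ for a sorting rule to exist, and for sorting by magnitude to be exact (Theorem 4.1). Both classes contain sets that are neither boxes nor symmetric.

(iii) *Bounds combined with a budget have a sharp threshold.* Intersecting a symmetric set with a box preserves sorting by magnitude if all bounds reach an explicit size. For the $\ell_1$ ball, the problem is NP-hard just below that size (Propositions 5.1 and 5.2).

### 1.3 Paper Organization

Section 2 gives definitions and earlier results. Section 3 determines the possible rules, and Section 4 the possible sets. Section 5 treats bounds combined with a norm constraint. The proofs for Sections 3 and 4 are in the Appendix.

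## 2 Preliminaries

### 2.1 Optimal Supports and Sorting Rules

Fix $\rho>0$ with $[-\rho,\rho]^n\subseteq C$, and put $\psi(a,b):=ab-b^2/2$. For $S\subseteq[n]$ with $|S|\le s$, let $X_S$ consist of the points of $C$ supported in $S$. Let $p_S$ be the projection onto $X_S$, and set

$$V_S(x):=\max_{y\in X_S}\sum_{i\in S}\psi(x_i,y_i)=\tfrac12\|x\|_2^2-\tfrac12\|x-p_S(x)\|_2^2 .$$

The function $V_S$ is convex and continuously differentiable, depends only on $x_S$, and has gradient $p_S$.

**Definition 2.1** A set $S$ of size $s$ is *optimal* for $x$ if it maximizes $V_S(x)$ among such sets. Equivalently, $p_S(x)$ solves $(P_y)$.

**Definition 2.2** An *item* is a pair $(i,a)\in[n]\times\mathbb R$. A *sorting rule* for $X$ is a strict total order $\succ$ on the items such that, for every $x$, the indices of the $s$ highest items among $(1,x_1),\dots,(n,x_n)$ form an optimal set. We call this the *selected* set.

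The order may depend on $C$ and $s$. The definition covers arbitrary real scores $\phi_i(x_i)$, with ties broken by index.

### 2.2 Known Sorting Rules

For a box $B=[l,u]$ with $l<0<u$, define the *box scores*

$$\phi_i(a):=\max_{l_i\le b\le u_i}\psi(a,b)=\begin{cases}l_ia-l_i^2/2,&a<l_i,\\ a^2/2,&l_i\le a\le u_i,\\ u_ia-u_i^2/2,&a>u_i.\end{cases}\tag{1}$$

If $C=B$, then $V_S(x)=\sum_{i\in S}\phi_i(x_i)$, so the largest scores give an optimal set. This is [1, Lemma 3.1], stated there with $\sqrt{2\phi_i}$. The underlying principle for separable problems appears in Lu and Zhang [2].

Call $C$ *symmetric* if it is invariant under permutations and sign changes. For such sets, Beck and Hallak [3] and Lu [4] showed that the largest magnitudes give an optimal set. They also treated nonnegative permutation-invariant sets, extending the simplex result of Kyrillidis et al. [5]. Eberhard and Roshchina [6] gave an approach through reflection groups. De Vazelhes et al. [7] use thresholding by magnitude followed by a convex projection on more general sets, where it need not solve $(P_y)$.

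## 3 The Form of a Sorting Rule

In this section, $\succ$ is a sorting rule for $X$. We study the inputs at which all coordinates are tied.

A *ray* is a signed index $\alpha=(i,\pm)$. We write $x_\alpha:=\pm x_i$, and $(\alpha,a)$ for the item $(i,\pm a)$, where $a\ge0$. A *frame* is a set of rays with distinct indices. For a frame $S$, the symbols $V_S$ and $p_S$ refer to its index set. Vectors are described by their components along rays, and unlisted coordinates are zero.

An *exchange* replaces one ray of a frame by a ray whose index the frame does not use. When more than $r$ indices are available, any two frames of size $r$ are connected by exchanges. In particular, two exchanges can reverse a sign.

**Definition 3.1** A *level* is a family $t=(t_\alpha)$ of positive numbers, one for each ray, such that $(\alpha,a)\succ(\beta,b)$ whenever $a>t_\alpha$ and $0\le b<t_\beta$.

**Lemma 3.1** *For $0<\tau<\rho/\sqrt s$, the constant family $t_\alpha=\tau$ is a level.*

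**Lemma 3.2** *Let $t$ be a level, let $T\cup\{\alpha,\beta\}$ be a frame of size $s+1$ with $|T|=s-1$, and let $x_T\ge t_T$. Then $T+\alpha$ and $T+\beta$ are both optimal for $(x_T,t_\alpha,t_\beta)$. The corresponding projections $y$ and $y'$ satisfy*

$$V_{T+\alpha}(x_T,t_\alpha)=V_{T+\beta}(x_T,t_\beta),\qquad y_T=y'_T,\qquad \psi(t_\alpha,y_\alpha)=\psi(t_\beta,y'_\beta).\tag{2}$$

*Moreover, there are positive numbers $\lambda$ and $v_\alpha$, depending on $t$, such that for all rays $\alpha$ and all frames $S$ of size $s$,*

$$p_S(t_S)=v_S,\qquad \psi(t_\alpha,v_\alpha)=\lambda,\qquad V_S(t_S)=s\lambda.\tag{3}$$

**Lemma 3.3** *For every level $t$ and every $\delta>0$, there is a level $t'\ne t$ with $t\le t'\le t+\delta$.*

These lemmas imply that the levels form a curve. Along it, (3) becomes a Clairaut differential equation, whose relevant solutions are the functions (1). For a box, write $w_{(i,+)}:=u_i$ and $w_{(i,-)}:=-l_i$.

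**Theorem 3.1** *Let $C$ be compact and convex with $0\in\operatorname{int}C$, let $2\le s\le n-1$, and let $\succ$ be a sorting rule for $X$. Then there is a box $B=[l,u]$ with $l<0<u$ and $B\cap C_s\subseteq X$ whose scores satisfy*

$$\phi_i(a)>\phi_j(b)\ \Longrightarrow\ (i,a)\succ(j,b).$$

*Every set of $s$ largest scores is optimal. For each $\lambda>0$, the family $t$ whose scores all equal $\lambda$ is a level, and (3) holds with $v_\alpha=\min\{t_\alpha,w_\alpha\}$.*

We call $B$ the *core box* of the rule.

## 4 Classification of the Feasible Sets

Let $E\subset[n]$ have at most one element, and put $U:=[n]\setminus E$ and $q:=s-|E|$.

**Definition 4.1** The set $X$ is *$U$-balanced* if it is closed under the two operations below. They apply to each $y\in X$ whose support in $U$, denoted by $J$, has exactly $q$ elements. Let $m:=\min_{j\in J}|y_j|$ and $I:=\{i\in J\mid |y_i|=m\}$.

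- *Relocation.* Set one entry indexed by $I$ to zero, and put $m$ or $-m$ in one position of $U\setminus J$.
- *Transfer.* For some $k\in J\setminus I$, decrease $|y_k|$ by $\delta>0$ and increase every $|y_i|$, $i\in I$, by $\delta/|I|$, keeping the signs. Here $m+\delta/|I|$ must not exceed $|y_k|-\delta$ or any $|y_j|$ with $j\in J\setminus I$.

Unlike symmetry, this property never requires large entries to be moved to other positions.

**Lemma 4.1** *(i) The set $X$ is $U$-balanced if the following condition holds:*

> *(H) For every index set $T\supseteq E$ of size $s-1$, every $x_T$, and every $0\le\tau\le\min_{k\in T\cap U}|x_k|$, the value $V_{T+\alpha}(x_T,\tau)$ is the same for all rays $\alpha$ with index outside $T$. An empty minimum is $+\infty$.*

*(ii) If $X$ is $U$-balanced and $J$ indexes $q$ largest magnitudes of $x_U$, then $E\cup J$ maximizes $V_S(x)$ over the sets $S\supseteq E$ of size $s$.*

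By a *cube* we mean a product of copies of one interval $[-w,w]$.

**Lemma 4.2** *Let $B$ be the core box of a sorting rule. If deleting the $i$th factor of $B$ does not leave a cube, then $l_i\le z_i\le u_i$ for all $z\in X$.*

**Theorem 4.1** *Let $C$ be compact and convex with $0\in\operatorname{int}C$, and let $2\le s\le n-1$. Then $X$ has a sorting rule iff at least one of the following holds.*

*(I) $X=B\cap C_s$ for a box $B$.*

*(II) $X$ is $[n]$-balanced.*

*(III) There are an index $e$ and a box $B=[l,u]$ with $l<0<u$, whose factors other than the $e$th all equal $[-w,w]$, with three properties: $B\cap C_s\subseteq X$; the set $X$ is $([n]\setminus\{e\})$-balanced; and every $y\in X\setminus B$ satisfies*

$$\max_{j\ne e}|y_j|\le w\le w_*,\qquad \frac{|y_e|}{w_*}+\sum_{j\ne e}\frac{|y_j|}{w}\le s,\tag{4}$$

*where $w_*=u_e$ if $y_e>0$ and $w_*=-l_e$ otherwise.*

*In cases (I) and (III), sorting by the scores of $B$ is exact. Sorting by magnitude is exact iff (II) holds.*

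**Example 4.1** Case (III) is needed. Let $n=3$, $s=2$, and

$$C=\{y\mid |y_2|\le1,\ |y_3|\le 1,\ |y_1|/2+|y_2|+|y_3|\le2\}.$$

Then (III) holds with $B=[-2,2]\times[-1,1]^2$. Case (I) fails, since $X$ contains $(4,0,0)$ and $(0,1,0)$ but not their sum. Case (II) fails, since $x=(7,11,10.5)$ has $V_{\{1,2\}}(x)\ge22.5>20.5=V_{\{2,3\}}(x)$.

**Example 4.2** For $1\le p<\infty$ and $a_i>0$, the set $\{y\mid\sum_i|y_i/a_i|^p\le1\}$ has a sorting rule iff all $a_i$ are equal. Indeed, no $X_S$ with $|S|=s$ is a box, which excludes (I) and (III). In case (II), relocating the smallest entry of a boundary point from $i$ to $j$ gives $a_j\ge a_i$.

## 5 Bounds Combined with a Norm Constraint

Let $K$ be a symmetric compact convex set with $0\in\operatorname{int}K$. Let $c_s$ be the largest $c$ such that $K$ contains the vector with $s$ entries equal to $c$ and all others zero. For the unit $\ell_p$ ball, $c_s=s^{-1/p}$.

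**Proposition 5.1** *If $C=K\cap[l,u]$ and $\min\{-l_i,u_i\}\ge c_s$ for all $i$, then sorting by magnitude is exact.*

*Proof.* Relocation preserves $K$ by symmetry. The result of a transfer is a convex combination of $y$ and the vectors obtained by interchanging the magnitudes at $k$ and $i$, for $i\in I$. So transfer preserves $K$ too.

Each operation increases only entries that are smallest among the $s$ nonzero entries of the result. Since $K$ is closed under decreasing magnitudes, these entries have magnitude at most $c_s$. They therefore respect the bounds, and (II) holds. □

**Remark 5.1** The same threshold applies to $\{y\mid 0\le y\le u,\ \sum_iy_i=1\}$, although this set lies outside our standing assumptions. Suppose that all $u_i\ge1/s$. On a set $S$ of size $s$, the projection has the form $y_k=\min\{u_k,(x_k-\theta)_+\}$. If $x_i$ is smallest on $S$, then $y_i\le1/s$, since otherwise the entries would sum to more than one. Hence $y_i$ can be moved to any $j\notin S$ with $x_j\ge x_i$ without increasing the distance. So the $s$ largest entries of $x$ give an optimal set.

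**Proposition 5.2** *Fix $\varepsilon\in(0,1)$. With $s$ part of the input, $(P_y)$ is NP-hard for $C=\{y\mid\|y\|_1\le1,\ |y_i|\le u_i\}$, even if $(1-\varepsilon)/s\le u_i\le(1+\varepsilon)/s$ for all $i$.*

The related knapsack problem with a linear objective is known to be NP-hard [8]. The point here is the location of the threshold.

*Proof.* Deciding whether $s$ of the integers $a_1,\dots,a_n$ sum to zero is NP-complete, by centering and scaling an instance of equal-cardinality partition [9, SP12]. Choose a rational $\eta>0$ of polynomial size with $\eta\max_i|a_i|\le\varepsilon$. Put

$$u_i=\frac{1+\eta a_i}{s}<1,\qquad x_i=1+\frac1{u_i}+\frac{u_i}2 .$$

On $[0,u_i]$, the function $\psi(x_i,b)-b$ increases strictly from $0$ to $1$, while $\psi(x_i,b)<0$ for $b<0$. Hence, for $y\in X$,

$$\sum_i\psi(x_i,y_i)\le\|y\|_1+\|y\|_0\le1+s.$$

The value $1+s$ is attained iff $s$ of the $u_i$ sum to one, that is, iff $s$ of the $a_i$ sum to zero. □

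## 6 Conclusion

For compact convex sets with the origin in their interior and $2\le s\le n-1$, the box scores used in PDA-QN are, up to ties, the only exact sorting rules. Theorem 4.1 lists the sets to which they apply. On each of these sets, $(P_y)$ costs one selection and one convex projection in dimension $s$. The classification does not cover sets whose interior misses the origin, or procedures that compare several candidate supports.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Let $|b|<|a|<\rho$ and $i\ne j$. Take $x_i=a$, $x_j=b$, and $s-1$ further entries equal to $\rho$. The unique nearest $s$-sparse vector is obtained by setting $x_j$ to zero, and it lies in $C$. Thus $(i,a)\succ(j,b)$. The same follows for $i=j$ by inserting an item with another index and an intermediate magnitude.

Now let $|a|\ge\rho$ and $|b|<\tau$. Take $x_i=a$ and all other entries equal to $\tau$. A set omitting $i$ has value at most $s\tau^2/2<\rho^2/2\le V_{\{i\}}(x)$. So $i$ is selected and some $k$ is not. This gives $(i,a)\succ(k,\tau)\succ(j,b)$ for every $j$. □

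### 7.2 Proof of Lemma 3.2

If $x_T>t_T$, $a>t_\alpha$ and $0\le b<t_\beta$, the selected set for $(x_T,a,b)$ is $T+\alpha$. In the limit, $T+\alpha$ is optimal for $(x_T,t_\alpha,t_\beta)$, and likewise so is $T+\beta$. This is the first identity in (2). Differentiating it in $x_T$ gives the second, and cancelling the common terms gives the third. All three extend to $x_T\ge t_T$ by continuity.

Take $x_T=t_T$. The component of $p_S(t_S)$ along a ray $\gamma$ is unchanged when another ray of $S$ is exchanged. It is therefore a number $v_\gamma$ independent of $S$. By (2), all $\psi(t_\gamma,v_\gamma)$ have one value $\lambda$. Finally, $s\lambda=V_S(t_S)>0$ because $0\in\operatorname{int}C$, and this forces $v_\gamma>0$. □

### 7.3 Proof of Lemma 3.3

*Step 1: local comparisons.* Take $T,\alpha,\beta$ as in Lemma 3.2. Choose $x_T>t_T$ so close to $t_T$ that $y$ and $y'$ are positive along their frames. The functions

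$$F(a):=V_{T+\alpha}(x_T,a),\qquad G(b):=V_{T+\beta}(x_T,b)$$

increase strictly near $t_\alpha$ and $t_\beta$, and $F(t_\alpha)=G(t_\beta)$.

At $(x_T,t_\alpha,t_\beta)$, a set $S$ omitting the index of some $\gamma\in T$ has value below $F(t_\alpha)$. Indeed, slightly decreasing $x_\gamma$ leaves $V_S$ unchanged, keeps $T+\alpha$ optimal, and strictly decreases the value of $T+\alpha$.

By continuity, for $(a,b)$ near $(t_\alpha,t_\beta)$, every such $S$ has value below $\min\{F(a),G(b)\}$. Zero items are below nonzero ones by Lemma 3.1. So the selected set consists of $T$ and the higher of $(\alpha,a)$ and $(\beta,b)$. Consequently,

$$(\alpha,a)\succ(\beta,b)\ \text{ if }F(a)>G(b),\qquad(\beta,b)\succ(\alpha,a)\ \text{ if }F(a)<G(b).\tag{5}$$

For the same $(a,b)$, every $\gamma\in T$ and every $c\ge x_\gamma$, we also have that

$$(\gamma,c)\text{ is above the lower of }(\alpha,a)\text{ and }(\beta,b).\tag{6}$$

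To see this, raise $x_\gamma$ to $c$. By convexity $V_{T+\alpha}$ does not decrease, so $\gamma$ remains selected. If (6) failed, $(\gamma,c)$ would be below both items and hence below the other $s-2$ items of $T$. It would then not be selected.

*Step 2: two consequences of (5).*

(a) The order increases along each ray $\alpha$ near $t_\alpha$. For $a<a'$, insert $(\beta,b)$ with $F(a)<G(b)<F(a')$.

(b) Fix a ray $\alpha_0$. If $a>t_\alpha$ is near $t_\alpha$, then $(\alpha,a)\succ(\alpha_0,a_0)$ for all $a_0$ sufficiently close to $t_{\alpha_0}$. Apply (5) once if the indices differ, and twice otherwise.

*Step 3: the new level.* Decrease $\delta$ so that (a) holds on every interval $[t_\gamma,t_\gamma+\delta]$. For each ray $\gamma$, apply (6) with $T\ni\gamma$, $x_\gamma\le t_\gamma+\delta$, $a>t_\alpha$ and $b>t_\beta$. By (b), there is an item $\omega=(\alpha_0,a_0)$, with $t_{\alpha_0}<a_0<t_{\alpha_0}+\delta$, that lies below every $(\gamma,c)$ with $c\ge t_\gamma+\delta$. Since $t$ is a level, $\omega$ lies above every $(\gamma,c)$ with $c<t_\gamma$.

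By (a), some $t'_\gamma\in[t_\gamma,t_\gamma+\delta]$ separates the items of ray $\gamma$ below $\omega$ from those above it. By transitivity, $t'$ is a level, and $t'_{\alpha_0}=a_0\neq t_{\alpha_0}$. □

### 7.4 Proof of Theorem 3.1

*The curve of levels.* Any two levels are comparable. Indeed, if $t_\alpha<a<t'_\alpha$ and $t'_\beta<b<t_\beta$, each of $(\alpha,a)$ and $(\beta,b)$ would be above the other. If $t\le t'$ and $t\ne t'$, then (3) and convexity give, for a suitable frame $S$,

$$s\lambda(t')\ge s\lambda(t)+\sum_{\gamma\in S}v_\gamma(t'_\gamma-t_\gamma)>s\lambda(t).$$

So the levels can be written as $t(\lambda)$ for $\lambda$ in some set $\Lambda$, with $t$ nondecreasing. By Lemma 3.1, $\Lambda$ contains all small $\lambda>0$, and there $t_\alpha=\sqrt{2\lambda}$.

We have $s\lambda\ge\rho t_\alpha-\rho^2/2$, and a positive limit of levels is a level. Hence $\Lambda$ is closed in $(0,\infty)$ and $t(\cdot)$ is continuous. If some $\lambda_0>0$ were missing from $\Lambda$, the largest element of $\Lambda$ below it would contradict Lemma 3.3. Thus $\Lambda=(0,\infty)$.

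*The differential equation.* Put $\Delta:=t(\lambda+h)-t(\lambda)$. By (3), every frame $S$ of size $s$ satisfies

$$sh=\sum_{\gamma\in S}v_\gamma\Delta_\gamma+o(\|\Delta\|).$$

Comparing frames that differ by an exchange yields $v_\alpha\Delta_\alpha=h+o(\|\Delta\|)$ for every $\alpha$. Therefore $\Delta=O(h)$ and $dt_\alpha/d\lambda=1/v_\alpha$, which is positive and continuous.

Since $\lambda\le t_\alpha^2/2$, the function $t_\alpha$ maps $(0,\infty)$ onto itself. Its inverse $\phi$ is continuously differentiable with $\phi'(t_\alpha)=v_\alpha$. So (3) reads

$$\phi(a)=a\phi'(a)-\tfrac12\phi'(a)^2,\qquad\text{with }\phi(a)=a^2/2\text{ near }0.$$

*Its solution.* The continuous function $g:=a-\phi'$ satisfies $g^2=a^2-2\phi$. Wherever $g\ne0$, it is differentiable and $2gg'=2g$. On a maximal interval where $g\neq0$, with left endpoint $w_\alpha>0$, we thus have $g(a)=a-w_\alpha$. This never returns to zero, so the interval is $(w_\alpha,\infty)$. Such an interval exists because $v_\alpha$ is bounded.

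Hence $\phi'(a)=\min\{a,w_\alpha\}$, and $\phi$ is the score (1), along the ray $\alpha$, of the box $B$ with bounds $w_\alpha$. For large $\lambda$ we have $v=w$. So $C$ contains the vertices of every $s$-dimensional coordinate section of $B$, and $B\cap C_s\subseteq X$.

Two items with different scores are separated by a level, which gives the stated implication. Finally, any set of $s$ largest scores becomes the selected set when its magnitudes are increased slightly. It is therefore optimal, by continuity. □

### 7.5 Proof of Lemma 4.1

(i) A vector $y$ supported in $S$ lies in $X_S$ iff $V_S(y)=\|y\|_2^2/2$. So (H) gives closure under relocation.

Fix $S=E\cup J$ with $J\subset U$ and $|J|=q$. For $i\in J$, condition (H) makes $V_S$ even in $x_i$ near zero whenever the other entries on $J$ are nonzero. By continuity, $p_S(x)_i=0$ whenever $x_i=0$. Convexity then gives

$$x_i\,p_S(x)_i\ge0\qquad(i\in J).\tag{7}$$

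After reflecting coordinates, it suffices to treat vectors that are nonnegative on $J$. Call $i\in J$ *lowest* for $x$ if $x_i=\min_{j\in J}x_j$.

Differentiate (H) and extend the result to ties by continuity. This shows that moving a lowest entry of $x$ to an index outside $S$ moves the corresponding entry of the projection and leaves the others unchanged. If $i$ and $k$ are both lowest, three such moves interchange them and restore $S$ and $x_S$. Therefore $p_S(x)_i=p_S(x)_k$.

The projection $p=p_S(x)$ is constant on the segment from $x$ to $p$. For $j\in J$, the closed subsets of this segment on which $j$ is lowest cover the segment, and two that meet have equal $p_j$. By connectedness,

$$\text{every lowest index of }x\text{ is a lowest index of }p_S(x).\tag{8}$$

Let $z$ be obtained from $y\in X_S$ by a transfer. Put $p=p_S(z)$ and $\nu=z-p$, and fix $i\in I$. By (8), $p$ and $\nu$ are constant on $I$. Also $p_S(p+M\nu)=p$ for all $M\ge0$. If $\nu_j<0$ for some $j\in J$, then $p_j>0$, and large $M$ contradicts (7). So $\nu_J\ge0$.

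For large $M$, a lowest index $h$ of $p+M\nu$ minimizes $\nu$ on $J$, and (8) gives $p_h=p_i$. Since $z_h\ge z_i$, it follows that $\nu_i\le\nu_h\le\nu_k$. Hence

$$0\ge\langle\nu,y-p\rangle=\|\nu\|_2^2+\delta(\nu_k-\nu_i)\ge\|\nu\|_2^2,$$

and $z=p\in X$.

(ii) By continuity, assume that the magnitudes of $x$ are distinct and nonzero. Among the maximizing sets $E\cup J'$, choose one with the largest $\sum_{j\in J'}|x_j|$. Let $y=p_{E\cup J'}(x)$ and $m=\min_{j\in J'}|y_j|$, and let $I$ be the set where this minimum is attained. If $m>0$, two relocations can reverse the sign of any entry in $I$. Optimality therefore gives $x_iy_i\ge0$ on $I$.

For $k\in J'\setminus I$, consider the direction

$$d=\frac1{|I|}\sum_{i\in I}\operatorname{sgn}(x_i)\mathbf e_i-\operatorname{sgn}(y_k)\mathbf e_k,$$

where the $\mathbf e_i$ are the unit vectors. It is feasible at $y$. For $m>0$ it is a transfer. For $m=0$, apply a transfer with a fixed small $\delta$ to $(1-\eta)y+\eta\rho\sum_{i\in I}\operatorname{sgn}(x_i)\mathbf e_i$, and let $\eta\to0$.

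The inequality $\langle x-y,d\rangle\le0$ gives $|x_k|>|I|^{-1}\sum_{i\in I}|x_i|$. So the index $i$ of the smallest magnitude of $x_{J'}$ belongs to $I$.

Suppose that $|x_j|>|x_i|$ for some $j\in U\setminus J'$. Relocate $y_i$ to $j$ with the sign of $x_j$, or do nothing if $m=0$. This shows that replacing $i$ by $j$ gives another maximizing set, contrary to the choice of $J'$. Hence $J'=J$. □

### 7.6 Proof of Lemma 4.2

For $x_T>t_T$, differentiate the first identity in (2) with respect to $\lambda$. This gives $y_\alpha/v_\alpha=y'_\beta/v_\beta=:r$, which extends to $x_T\ge t_T$ by continuity. Since $\psi(t_\alpha,rv_\alpha)=r\lambda+r(1-r)v_\alpha^2/2$, the third identity in (2) becomes

$$r(1-r)(v_\alpha^2-v_\beta^2)=0.\tag{9}$$

Fix a ray $\gamma$ with index $i$. Take $\lambda$ so large that $t_\alpha>w_\alpha=v_\alpha$ for all rays. For $c\ge t_\gamma$ and a frame $S\ni\gamma$ of size $s$, put $y(c):=p_S(c,t_{S-\gamma})$.

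By (2), the component of $y(c)$ along $\alpha\in S-\gamma$ does not depend on the other rays of $S-\gamma$. By the ratio identity above, it equals $r(c)w_\alpha$, with one function $r$ for all $\alpha$.

By assumption, two rays with distinct indices other than $i$ have different bounds. So (9) gives $r(c)\in\{0,1\}$. As $r$ is continuous and $r(t_\gamma)=1$, we have $r\equiv1$.

Thus $y(c)$ differs from $w_S=p_S(t_S)$ only along $\gamma$. The inequality $\langle t_S-w_S,y(c)-w_S\rangle\le0$ then gives $y_\gamma(c)\le w_\gamma$. So $V_S(c,t_{S-\gamma})$ has slope at most $w_\gamma$ for $c\ge t_\gamma$. For any $z\in X_S$, it is also at least $cz_\gamma$ minus a constant. Hence $z_\gamma\le w_\gamma$. Every $z\in X$ with $z_i\ne0$ lies in such an $X_S$, which completes the proof. □

### 7.7 Proof of Theorem 4.1

*Step 1: clipping.* Suppose that $B\cap C_s\subseteq X$. Let $S$ be a frame of size $s$ with $x_S\ge0$, let $z$ be $x_S$ clipped to $B$, and let $\phi_\gamma$ be the score of $x$ along $\gamma$. Then $z=p_S(x)$ iff, for all $y\in X_S$,

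$$\langle x-z,y-z\rangle=\sum_{\gamma\in S}m_\gamma\Big(\frac{y_\gamma}{w_\gamma}-1\Big)\le0,\qquad m_\gamma:=\big(\phi_\gamma-w_\gamma^2/2\big)_+ .\tag{10}$$

Suppose further that $B$ has the form in (III) and that (4) holds. We claim that

$$V_S(x)=\sum_{i\in S}\phi_i(x_i)\quad\text{if }e\notin S,\text{ or if }e\text{ has a lowest score in }S.\tag{11}$$

The factors $y_\gamma/w_\gamma-1$ with index other than $e$ are nonpositive. So (10) can fail only if the ray $\alpha\in S$ with index $e$ has $y_\alpha>w_\alpha$. In that case (4) gives $w_\alpha\ge w$, so $m_\alpha\le m_\gamma$ for all $\gamma\in S$. The sum in (10) is then at most $m_\alpha\sum_\gamma(y_\gamma/w_\gamma-1)$, which is nonpositive by (4). This proves (11).

*Step 2: sufficiency.* Case (I) is [1, Lemma 3.1]. Case (II) is Lemma 4.1(ii) with $E=\emptyset$.

In case (III), let $J$ index $s-1$ largest magnitudes outside $e$, and let $j$ index the next. A set of $s$ largest scores has the form $J+e$ or $J+j$. By (11), $J+j$ is best among the sets omitting $e$. By Lemma 4.1(ii), $J+e$ is best among those containing $e$.

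If $\phi_e(x_e)\ge\phi_j(x_j)$, the inclusion $B\cap C_s\subseteq X$ gives $V_{J+e}\ge V_{J+j}$. If $\phi_e(x_e)\le\phi_j(x_j)$, then (11) gives the reverse inequality. So the scores of $B$ select an optimal set.

*Step 3: necessity.* If sorting by magnitude is exact, every constant family is a level. Then (2) gives (H) with $E=\emptyset$, and (II) follows from Lemma 4.1(i).

In general, let $B$ be the core box of a sorting rule.

CASE 1: $B$ is a cube. Its scores order items by magnitude, so (II) holds.

CASE 2: No deletion of a single factor of $B$ leaves a cube. Lemma 4.2 gives $X\subseteq B$, so (I) holds.

CASE 3: $B$ is not a cube, but deleting its $e$th factor leaves $[-w,w]^{n-1}$. Since $n\ge3$, the index $e$ is unique. Lemma 4.2 gives $|y_j|\le w$ for all $y\in X$ and $j\ne e$.

Let $y\in X\setminus B$, so that $|y_e|>w_*$. Choose a frame $S$ of size $s$ that covers the support of $y$ and agrees with its signs. By Theorem 3.1, inequality (10) holds at every level. So for all $\lambda>0$,

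$$\Big(\lambda-\frac{w_*^2}2\Big)_+\Big(\frac{|y_e|}{w_*}-1\Big)+\Big(\lambda-\frac{w^2}2\Big)_+\sum_{j\in S-e}\Big(\frac{|y_j|}w-1\Big)\le0.$$

Taking $\lambda=w^2/2$ gives $w_*\ge w$. Letting $\lambda\to\infty$ gives the last inequality in (4).

It remains to verify (H) for $E=\{e\}$. Let $\lambda$ be the score of the magnitude $\tau>0$ on a coordinate other than $e$. If $\phi_e(x_e)\ge\lambda$, then (H) follows from (2). Otherwise it follows from (11). The case $\tau=0$ follows by continuity. Lemma 4.1(i) now gives (III). □
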